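# The Exact Trade-off Between Gossip Rounds and Local Solves in Distributed Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how communication can be exchanged for local computation in smooth strongly convex-strongly concave minimax problems over networks. We consider gossip methods, in which all nodes apply the same linear-span operations, communicate through a symmetric weight matrix, and follow a schedule fixed in advance. Suppose that $T$ rounds separate consecutive local phases and that a phase may solve local subproblems exactly. We prove that the best worst-case contraction factor per phase is exactly $(q^T+\tau)/(1+q^T\tau)$. Here $q$ is the Chebyshev consensus factor, $\tau=\sqrt{(\kappa-1)/(\kappa+1)}$, and $\kappa$ is the condition number. The lower bound extends to nonuniform schedules. For large $\kappa$ and poorly connected networks, coming within a factor $1+\delta$ of the least number of rounds takes $\Theta(\kappa\delta^{-1/2}\log\epsilon^{-1})$ gradient evaluations at small accuracy $\epsilon$, and an optimistic method attains this count. For $T=1$, the factor is also optimal among node-dependent linear-span methods when the spectral gap $1-\rho_W$ is at most $\kappa^{-2}$.

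## I. Introduction

Minimax problems arise in robust learning, games and adversarial training, where the data are often spread over a network. We consider $n$ nodes that solve
$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^d}\ \frac1n\sum_{i=1}^nf_i(x,y), \tag{1}$$
where each $f_i$ is smooth and strongly convex-strongly concave with condition number $\kappa$.

The orders of complexity of (1) are known. Let $\chi$ be the condition number of the network. Building on [5], [6], Beznosikov et al. [2] showed that the squared error of linear-span methods after $R$ rounds is $\Omega(\exp(-32R/((\kappa-1)\sqrt\chi)))$. Kovalev et al. [3] attained $\mathcal O(\kappa\log\epsilon^{-1})$ gradient evaluations together with $\mathcal O(\kappa\sqrt\chi\log\epsilon^{-1})$ rounds, improving on [4]. Huang, Xu, Chen and Johansson [1] report the same orders for ADOGT. That method approximates a local surrogate problem by one optimistic step and then runs $T=\lceil\ln2/\sqrt{1-\sqrt{\rho_W}}\rceil$ rounds of accelerated gossip. Each of the two counts has optimal order. This leaves open how small they can be, and whether they can be minimized together.

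Sharp constants have been studied in neighboring settings. Giselsson [7] obtained the tight factor $\tau$ for Peaceman–Rachford splitting with a strongly monotone Lipschitz operator. Shugart and Altschuler [8] separated the optimal rates of centralized quadratic minimax problems and variational inequalities. For minimization, Tian et al. [9] computed exact rates of two gradient tracking methods, and [10], [11] designed distributed algorithms by analytic interpolation. To our knowledge, no exact rate or trade-off curve has been published for (1).

We obtain the following results, in the worst case over networks and dimensions. The gossip methods of Definition 1 below include ADOGT, and $D\approx\sqrt\chi$ is defined in (2).

1. Among gossip methods with $T$ rounds between local phases and exact local solves, the optimal factor is $r_T=(q^T+\tau)/(1+q^T\tau)$ (Theorems 1 and 3).
2. A gossip method that reaches accuracy $\epsilon$ with $N$ local phases and $R$ rounds, in any fixed order, must satisfy
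$$N\tanh\frac{R}{DN}\ge(\kappa-1)\ln\frac1{2\epsilon}.$$
When $\kappa$ and $D$ are large, a communication overhead of $1+\delta$ therefore costs order $\kappa\delta^{-1/2}\log\epsilon^{-1}$ gradients. An optimistic method without subproblems attains this order (Theorem 2 and Corollary 1).
3. In the node-dependent model of [2], $r_1$ is still the optimal factor per round if $1-\rho_W\le\kappa^{-2}$. Otherwise its exponent is optimal up to a factor $\sqrt{1+1/\lfloor\chi\rfloor}$ (Theorem 4). For large $\kappa$ and $\chi$, this replaces the constant $32$ above by the sharp value $2$.

Our algorithm uses the Chebyshev inner loop of [5], and its design follows the interpolation viewpoint of [10], [11]. The optimistic step and its telescoping analysis follow [12], [13]. The lower bounds refine the chain constructions of [5], [6], [14]. The proofs do not rely on results from these papers.

**Paper organization.** Section II gives the model and the algorithms. Section III proves the upper and lower bounds. Section IV evaluates the trade-off, and Section V concludes. Three supporting lemmas are in the appendix.

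**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\mathbf J=\mathbf 1\mathbf 1^\top/n$. Bold lowercase letters are matrices with one row per node, and $\tilde{\mathbf z}=(\mathbf I-\mathbf J)\mathbf z$.

## II. Problem Formulation and Algorithm Design

### A. Distributed Minimax Optimization Problem

We use the assumptions of [1], with symmetry of the weights added.

**Assumption 1 (Convexity and concavity).** Each $f_i$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

**Assumption 2 (Smoothness).** Each of $\nabla_xf_i$ and $\nabla_yf_i$ is $L$-Lipschitz in $z=(x,y)$.

**Assumption 3 (Graph connectivity).** The weight matrix $W$ is symmetric and supported on the graph, $W\mathbf 1=\mathbf 1$, and $\rho_W:=\|W-\mathbf J\|_2^2\le\sigma^2$ for a known $\sigma\in(0,1)$.

We assume $\kappa=L/\mu>1$ and rescale so that $L=1$ and $\mu=1/\kappa$. Put $F_i=(\nabla_xf_i,-\nabla_yf_i)$, and let $F(\mathbf z)$ have rows $F_i(z_i)$. Let every row of $\mathbf z^*$ be the saddle point of (1). Then $\mathbf g^*:=F(\mathbf z^*)$ satisfies $\mathbf J\mathbf g^*=0$. Methods start at the origin, and
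$$\Delta^2:=\|\mathbf z^*\|^2+\|\mathbf g^*\|^2$$
measures the initial distance and the heterogeneity. A method *has accuracy $\epsilon$* if its output satisfies $\|\mathbf z-\mathbf z^*\|\le\epsilon\Delta$ on every instance with the given $\kappa$ and $\sigma$, for all $n,p,d$.

**Definition 1 (Gossip method).** The method holds subspaces $\mathcal X\subseteq\mathbb R^{n\times p}$ and $\mathcal Y\subseteq\mathbb R^{n\times d}$, initially zero.

- In a *local phase*, it may do the following any number of times. It picks $\mathbf u\in\mathcal X\times\mathcal Y$ and adds to $\mathcal X,\mathcal Y$ the two blocks of $F(\mathbf u)$, or of the solution of $\mathbf z+\gamma F(\mathbf z)=\mathbf u$. Here $\gamma$ is any real number for which the solution is unique.
- A *round* replaces $\mathcal X$ by $\mathcal X+W\mathcal X$ and $\mathcal Y$ by $\mathcal Y+W\mathcal Y$.

With *schedule* $(T_1,\dots,T_N)$, the method performs phases $0,\dots,N$, with $T_j\ge0$ rounds between phases $j-1$ and $j$. It then outputs a point of $\mathcal X\times\mathcal Y$. The schedule is fixed before the instance, and all other choices are unrestricted.

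A method with $N$ gradient evaluations per node fits a schedule of length $N$, because rounds before the first evaluation have no effect.

### B. Algorithm Design

Define
$$q=\frac{\sigma}{1+\sqrt{1-\sigma^2}},\quad \tau=\sqrt{\frac{\kappa-1}{\kappa+1}},\quad r_T=\frac{q^T+\tau}{1+q^T\tau},\quad D=\frac2{\ln(1/q)},\quad\chi=\frac{1+\sigma}{1-\sigma}. \tag{2}$$
Then $\tanh(1/D)=\chi^{-1/2}$. For $\sigma^2=\rho_W$, the number $q^2$ is the gossip momentum of ADOGT.

Fix $T\ge1$, and write $q^T=\tanh(\alpha/2)$ and $\tau=\tanh(\beta/2)$. We use the parameters
$$\omega=e^\alpha=\coth\frac TD,\qquad K=e^\beta=\kappa+\sqrt{\kappa^2-1},\qquad c=\tanh\beta=\sqrt{1-\mu^2},$$
$$r=r_T=\tanh\frac{\alpha+\beta}2=\frac{K\omega-1}{K\omega+1},\qquad\nu=\tanh\frac{\alpha-\beta}2,\qquad\gamma=\frac{-\mu\nu}{c+\nu}=\frac{K-\omega}{K\omega-1}.$$
They satisfy $|\nu|<r<1$ and $c+\nu=r(1+c\nu)>0$. Moreover,
$$\frac{\tanh(T/D)}{\kappa}\le\ln\frac1{r_T}=2\operatorname{artanh}\frac1{K\omega}\le\frac{\ln(1/\tau)}{\omega}\le\frac{\tanh(T/D)}{\kappa-1}. \tag{3}$$
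The three inequalities use $K\le2\kappa$, convexity of $\operatorname{artanh}$ on $[0,1)$, and $\ln(1+s)\le s$.

Let $X=\mathcal T_T(W/\sigma)$, where $\mathcal T_T$ is the Chebyshev polynomial of degree $T$. Applying $X$ takes $T$ rounds. The matrix $X$ is symmetric, has norm at most $1$ on $\mathbf 1^\perp$, and satisfies
$$X\mathbf 1=\frac{q^T+q^{-T}}2\,\mathbf 1=\frac{1+r\nu}{r+\nu}\,\mathbf 1. \tag{4}$$

We call the following scheme the lossless gossip method (LGM), because its linear part obeys an exact energy identity. OLGM is its optimistic variant.

**Algorithm 1 (LGM and OLGM).** Set $\mathbf s_{-2}=\mathbf s_{-1}=\mathbf h_{-1}=\hat{\mathbf z}_{-1}=0$. For $k=0,1,\dots$:

1. Communicate to form
$$\mathbf w_k=X\mathbf s_{k-1}-r\mathbf s_{k-2},\qquad\mathbf u_k=\frac c{c+\nu}\big((r+\nu)\mathbf w_k+\nu\mathbf h_{k-1}\big).$$
2. Compute locally a pair with $\mathbf z_k+\gamma\mathbf g_k=\mathbf u_k$. LGM solves this equation with $\mathbf g_k=F(\mathbf z_k)$. OLGM uses one new gradient:
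$$\hat{\mathbf z}_k=\frac{\mathbf u_k-\gamma F(\hat{\mathbf z}_{k-1})+4\gamma^2\hat{\mathbf z}_{k-1}}{1+4\gamma^2},$$
$$\mathbf z_k=\hat{\mathbf z}_k-\gamma\big(F(\hat{\mathbf z}_k)-F(\hat{\mathbf z}_{k-1})\big),\qquad\mathbf g_k=F(\hat{\mathbf z}_k)+4\gamma(\hat{\mathbf z}_k-\hat{\mathbf z}_{k-1}).$$
3. With $\mathbf v_k=(\mathbf z_k-\mu\mathbf g_k)/c$ and $\mathbf d_k=\mathbf v_k-\mathbf h_{k-1}$, update
$$\mathbf s_k=r^2\mathbf s_{k-2}+\mathbf z_k+r\mathbf d_k,\qquad\mathbf h_k=\mathbf h_{k-1}+(1-r^2)\mathbf d_k.$$

Iteration $0$ needs no communication, so both variants are gossip methods with schedule $(T,\dots,T)$. The equation in step 2 is equivalent to
$$\mathbf z_k+\nu\mathbf v_k=(r+\nu)\mathbf w_k+\nu\mathbf h_{k-1}. \tag{5}$$
For $\gamma>0$, the LGM step finds the saddle point of a local proximal surrogate. The value of $\gamma$ is negative when $\omega>K$, and Theorem 1 shows that the step is well defined in that case too.

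## III. Convergence Analysis

Put $\mathbf v^*=(\mathbf z^*-\mu\mathbf g^*)/c$ and
$$\mathcal S_\kappa(e,g):=2\kappa\langle e,g\rangle-\|e\|^2-\|g\|^2=(\kappa^2-1)\Big(\|e\|^2-\Big\|\frac{e-\mu g}c\Big\|^2\Big). \tag{6}$$

### A. Linear Convergence

Let $\mathbf m_k=\mathbf J(\mathbf v_k+\nu\mathbf z_k)$, $\mathbf m_{-1}=0$ and $\mathbf m^*=\mathbf J(\mathbf v^*+\nu\mathbf z^*)$. Our Lyapunov function is
$$\Psi_k=\frac{\|\tilde{\mathbf h}_k-\tilde{\mathbf v}^*\|^2}{1-r^2}+\frac{r+\nu}{r-\nu}\,Q_k+\frac{\|\mathbf m_k-\mathbf m^*\|^2}{1-\nu^2},$$
where $Q_k=\|\tilde{\mathbf s}_k\|^2-2r\langle\tilde{\mathbf s}_k,X\tilde{\mathbf s}_{k-1}\rangle+r^2\|\tilde{\mathbf s}_{k-1}\|^2$. Lemmas 1 and 2 in the appendix give the following rate.

**Theorem 1.** Suppose Assumptions 1–3 hold. For every $T\ge1$, LGM is well defined, and for all $N\ge0$,
$$\|\mathbf z_N-\mathbf z^*\|\le C_0\,r_T^N\Delta,\qquad C_0=\frac{\max\{K,\omega\}}{2\sqrt{\kappa^2-1}}.$$

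*Proof.* By Lemma 1 and (6), the map $\mathbf z\mapsto(\mathbf z-\mu F(\mathbf z))/c$ is nonexpansive. Since $|\nu|<1$, equation (5) has a unique solution by the contraction principle.

Nonexpansiveness also gives $\|\mathbf v_k-\mathbf v^*\|\le\|\mathbf z_k-\mathbf z^*\|$. Lemma 2(a) then yields $\Psi_k\le r^2\Psi_{k-1}$. By Lemma 2(b) and (c),
$$\|\mathbf z_N-\mathbf z^*\|\le\sqrt{\frac{1+|\nu|}{1-|\nu|}}\cdot\frac r{\sqrt{1-r^2}}\cdot\frac{r^N\Delta}{\sqrt{\kappa^2-1}}.$$
The first factor equals $e^{|\alpha-\beta|/2}$. The second equals $\sinh\frac{\alpha+\beta}2\le\frac12e^{(\alpha+\beta)/2}$. ∎

When $\omega$ is large, replacing the exact solve by one gradient costs only a relative $\mathcal O(\omega^{-2})$ in the exponent.

**Theorem 2.** Suppose Assumptions 1–3 hold and $13\le\omega\le\kappa$. Run OLGM with all its parameters, including $\mu$ in step 3, computed from $\kappa'=(1+30/\omega^2)\kappa$ in place of $\kappa$. After $NT$ rounds and $N+2$ gradient evaluations per node,
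$$\|\hat{\mathbf z}_N-\mathbf z^*\|\le\omega\exp\Big(-\frac N{\kappa(\omega+30/\omega)}\Big)\Delta.$$

*Proof.* In this proof $K,r,\gamma,\Psi_k$ refer to $\kappa'$. Since $1.9\kappa'\le K\le2\kappa'$,
$$\frac1{3\omega}\le\gamma\le\frac1\omega,\qquad0.4\,\kappa'\omega\le\frac{r^2}{1-r^2}=\frac{(K\omega-1)^2}{4K\omega}\le0.5\,\kappa'\omega. \tag{7}$$
Let $\mathbf e_k=\hat{\mathbf z}_k-\mathbf z^*$ and $\boldsymbol\varphi_k=F(\hat{\mathbf z}_k)-\mathbf g^*$. Write $\dot{\mathbf e}$ and $\dot{\boldsymbol\varphi}$ for their increments from $k-1$ to $k$. Lemma 1 gives $\|\boldsymbol\varphi_k\|^2\le2\|\mathbf e_k\|^2$ and $\|\dot{\boldsymbol\varphi}\|^2\le2\|\dot{\mathbf e}\|^2$. Hence
$$\mathcal E_k:=\kappa'\gamma\big(4\|\mathbf e_k\|^2-\|\boldsymbol\varphi_k\|^2\big)\in\big[2\kappa'\gamma\|\mathbf e_k\|^2,\ 4\kappa'\gamma\|\mathbf e_k\|^2\big].$$
Substituting $\mathbf z_k-\mathbf z^*=\mathbf e_k-\gamma\dot{\boldsymbol\varphi}$ and $\mathbf g_k-\mathbf g^*=\boldsymbol\varphi_k+4\gamma\dot{\mathbf e}$, we get
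$$\begin{aligned}\mathcal S_{\kappa'}(\mathbf z_k-\mathbf z^*,\mathbf g_k-\mathbf g^*)={}&\mathcal S_{\kappa'}(\mathbf e_k,\boldsymbol\varphi_k)+\mathcal E_k-\mathcal E_{k-1}\\&+\kappa'\gamma\big(4\|\dot{\mathbf e}\|^2-\|\dot{\boldsymbol\varphi}\|^2\big)-8\kappa'\gamma^2\langle\dot{\mathbf e},\dot{\boldsymbol\varphi}\rangle-\gamma^2\big(\|\dot{\boldsymbol\varphi}\|^2+16\|\dot{\mathbf e}\|^2\big)\\&+2\gamma\langle\mathbf e_k,\dot{\boldsymbol\varphi}\rangle-8\gamma\langle\boldsymbol\varphi_k,\dot{\mathbf e}\rangle.\end{aligned}$$
The second line is at least $\kappa'\gamma\|\dot{\mathbf e}\|^2$, because $8\sqrt2\gamma+18\gamma/\kappa'\le1$. The third is at least $-10\sqrt2\gamma\|\mathbf e_k\|\|\dot{\mathbf e}\|$. Their sum is therefore at least $-50\gamma\|\mathbf e_k\|^2/\kappa'\ge-50\|\mathbf e_k\|^2/\omega^2$.

By Lemma 1,
$$\mathcal S_{\kappa'}(\mathbf e_k,\boldsymbol\varphi_k)\ge2(\kappa'-\kappa)\langle\mathbf e_k,\boldsymbol\varphi_k\rangle\ge60\|\mathbf e_k\|^2/\omega^2.$$
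By (7), $(r^{-2}-1)\mathcal E_k\le10\|\mathbf e_k\|^2/\omega^2$. So the whole expression is at least $r^{-2}\mathcal E_k-\mathcal E_{k-1}$.

By Lemma 2(a) and (6), $V_k=(\kappa'^2-1)\Psi_k+r^{-2}\mathcal E_k$ satisfies $V_k\le r^2V_{k-1}$. Using Lemma 2(c),
$$2\kappa'\gamma\|\mathbf e_N\|^2\le r^{2N+4}V_{-1}\le r^{2N}\Big(\frac{r^2}{1-r^2}+4\kappa'\gamma\Big)\Delta^2.$$
Now (7) gives $\|\mathbf e_N\|\le\omega r^N\Delta$, and (3) gives $\ln(1/r)\ge1/(\kappa'\omega)$. ∎

### B. Optimal Convergence Rate

Our hard instances have the form
$$f_i(x,y)=\frac\mu2\|x\|^2+x^\top S_iy-\frac\mu2\|y\|^2-b_i^\top(x-y),\qquad S_i^\top=-S_i,\quad\|S_i\|_2\le c. \tag{8}$$
They satisfy Assumptions 1 and 2 because $\mu^2+c^2=1$, and
$$F_i(x,y)=(\mu x+S_iy-b_i,\ \mu y+S_ix-b_i).$$
If an affine map $F$ sends a finite-dimensional subspace into itself, so does $(I+\gamma F)^{-1}$ whenever it exists. To control a local phase, it therefore suffices to check invariance under $F$.

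**Theorem 3.** Let $\kappa>1$ and $\sigma\in(0,1)$, and fix a schedule $(T_1,\dots,T_N)$. There is a quadratic instance satisfying Assumptions 1–3, with nonnegative weights, on which every gossip method with this schedule has
$$\|\mathbf z-\mathbf z^*\|\ge\frac\Delta2\prod_{j=1}^Nr_{T_j}.$$

*Proof.* Since $r_0=1$, we may merge adjacent phases and assume that all $T_j\ge1$. We build a chain of subspaces that gossip climbs one step per round. The local operators will preserve those members of the chain at which a phase occurs.

*Step 1: the chain.* Take a large integer $k_0$, and put $k_j=k_{j-1}+T_j$ and $m=k_N+1$. Let $P\in\mathbb R^{m\times m}$ have entries $P_{t,t+1}=P_{t+1,t}=\sigma/2$ and $P_{11}=\sigma q/2$, and zeros elsewhere. Its row sums show that $\|P\|_2\le\sigma$.

Since $\sigma(q+q^{-1})=2$, the vector $\psi_t=q^{-t}$ satisfies $(P\psi)_t=\psi_t$ for $t<m$. On $\mathbb R^m\oplus\mathbb R^m$, define $W_0=P\oplus I$ and
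$$E_k=\{(v,v'):\ v_t=v'_t=0\text{ for }t>k,\ \ \langle\psi,v\rangle=\langle\psi,v'\rangle\}.$$
Then $E_k+W_0E_k\subseteq E_{k+1}$ for $k<m$.

*Step 2: the solution.* Let $\psi^j$ be $\psi$ with the coordinates beyond $k_j$ set to zero. Put
$$\hat q_j=\frac{\|\psi^{j-1}\|}{\|\psi^j\|},\qquad u_0=1,\qquad u_j=\frac{\hat q_j+\tau}{1+\hat q_j\tau}\,u_{j-1}.$$
As $k_0\to\infty$, we have $\hat q_j\to q^{T_j}$, and so $u_N\to\prod_jr_{T_j}$.

Define $a\in\mathbb R^m$ to be a positive multiple of $\psi$ on each of the index blocks $(0,k_0]$, $(k_{j-1},k_j]$ and $\{m\}$. The norms on these blocks are, respectively,
$$1,\qquad\ell_j:=\frac{\tau\sqrt{1-\hat q_j^2}}{1+\hat q_j\tau}\,u_{j-1},\qquad\sqrt{\frac{\kappa-1}2}\,u_N.$$
Using $\tau^2/(1-\tau^2)=(\kappa-1)/2$, direct calculation gives
$$\ell_j^2=\frac{\kappa-1}2(u_{j-1}^2-u_j^2),\qquad\hat q_ju_{j-1}+\sqrt{1-\hat q_j^2}\,\ell_j=u_j.$$
We sum the first identity and apply the second inductively. For $0\le j\le N$, this yields
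$$\sum_{t>k_j}a_t^2=\frac{\kappa-1}2u_j^2,\qquad\frac{\langle a,\psi^j\rangle}{\|\psi^j\|}=u_j.$$

Let $\xi=(0,a)$ and $\zeta=(-a,0)$, and let $\Pi_j$ be the orthogonal projector onto $E_{k_j}^\perp$. This space is spanned by the coordinates beyond $k_j$ in both copies and by $(-\psi^j,\psi^j)$. Therefore
$$\|\Pi_j\xi\|^2=\|\Pi_j\zeta\|^2=\frac\kappa2u_j^2,\qquad\langle\Pi_j\xi,\Pi_j\zeta\rangle=\frac12u_j^2. \tag{9}$$

*Step 3: the operator.* Split $E_{k_0}^\perp$ into the orthogonal layers $E_{k_j}\cap E_{k_{j-1}}^\perp$, $1\le j\le N$, and $E_{k_N}^\perp$. By (9) and its successive differences, the components $\xi',\zeta'$ of $\xi,\zeta$ in any layer satisfy $\|\xi'\|=\|\zeta'\|$ and $\langle\xi',\zeta'\rangle=\mu\|\xi'\|^2$.

Thus $\zeta'-\mu\xi'$ is orthogonal to $\xi'$ and has norm $c\|\xi'\|$. A scaled quarter-turn in their plane is a skew map of norm $c$ that sends $\xi'$ to $\zeta'-\mu\xi'$. Let $S$ be the direct sum of these maps, extended by zero. Then $S$ preserves every $E_{k_j}$, and
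$$b:=(\mu I+S)\xi-\zeta\in E_{k_0}.$$

*Step 4: the network.* Write $P=\sum_t\lambda_te_te_t^\top$ with orthonormal $e_t$. The nodes are the sign vectors $i\in\{\pm1\}^m$. Set
$$W_{ii'}=\prod_t\frac{1+\lambda_ti_ti'_t}2,\qquad U_i=\Big(\sum_ti_te_te_t^\top\Big)\oplus I.$$
The matrix $W$ is symmetric, nonnegative and stochastic. Its eigenvalues on $\mathbf 1^\perp$ are the nonempty products of the $\lambda_t$, so Assumption 3 holds. Each $U_i$ is an orthogonal involution, and
$$\sum_{i'}W_{ii'}U_{i'}=U_iW_0. \tag{10}$$

Use (8) with $S_i=U_iSU_i$ and $b_i=U_ib$. Since $U_i\xi=\xi$, we have $F_i(\xi,\xi)=(U_i\zeta,U_i\zeta)$, which averages to zero. So $(\xi,\xi)$ is the saddle point, and $\Delta^2=4n\|a\|^2=2n(\kappa+1)$.

Let $\widehat E_k=\{(U_iv)_i:v\in E_k\}$. By (10), a round takes $\widehat E_k$ into $\widehat E_{k+1}$. By Step 3, $F$ preserves $\widehat E_{k_j}\times\widehat E_{k_j}$. The output therefore lies in $\widehat E_{k_N}\times\widehat E_{k_N}$, and (9) gives
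$$\|\mathbf z-\mathbf z^*\|^2\ge2n\|\Pi_N\xi\|^2=\frac\kappa{2(\kappa+1)}\,u_N^2\Delta^2.$$
The fraction exceeds $1/4$, so the claim holds for large $k_0$. ∎

**Remark 1.** For the schedule $(T,\dots,T)$, the least worst-case value of $\|\mathbf z-\mathbf z^*\|/\Delta$ lies between $\frac12r_T^N$ and $C_0r_T^N$, for every $N$. Hence $r_T$ is the exact optimal factor. If $\kappa\ge\max\{2,\omega\}$, then $C_0<1.1$, so the error itself is determined within a factor $2.2$.

**Corollary 1.** Let $\epsilon\in(0,1/2)$, $\delta\in(0,1]$ and $N_0=(\kappa-1)\ln\frac1{2\epsilon}$.

(a) A gossip method with accuracy $\epsilon$, schedule length $N$ and $R$ rounds in total satisfies
$$N\tanh\frac R{DN}\ge N_0.$$
In particular, $R\ge DN_0$. Conversely, LGM has accuracy $\epsilon$ if $R/N$ is a positive integer and the left side is at least $\kappa\ln(C_0/\epsilon)$.

(b) A gossip method with accuracy $\epsilon$ and $R\le(1+\delta)DN_0$ has $N\ge N_0/\sqrt{5\delta}$. If it uses only gradients, it needs at least this many per node.

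(c) If $\min\{\kappa,D\}\ge27/\delta$ and $\epsilon$ is small enough, OLGM has accuracy $\epsilon$ with at most $(1+\delta)DN_0$ rounds and $30N_0/\sqrt\delta$ gradients per node.

*Proof.* (a) Theorem 3 and (3) give $\sum_j\tanh(T_j/D)\ge N_0$. Apply Jensen's inequality. The converse follows from Theorem 1 and (3).

(b) Put $s=R/(DN)$. By (a), $s\coth s\le R/(DN_0)\le1+\delta$. Since $\sinh s\le se^{s^2/6}$,
$$(s\coth s)^2=s^2+\frac{s^2}{\sinh^2s}\ge1+\frac{2s^2}3.$$
Hence $s^2\le5\delta$, and (a) gives $N\ge N_0/s$.

(c) Take $T=\lfloor D\sqrt\delta/13\rfloor$, so that $s=T/D\in[\sqrt\delta/26,\sqrt\delta/13]$. From $1/s\le\omega\le1/s+s/3$, we get $13\le\omega\le\kappa$ and $\omega+30/\omega\le1/s+31s$. Choose $N$ by Theorem 2. As $\epsilon\to0$,
$$\limsup\frac{N+2}{N_0}\le\frac\kappa{\kappa-1}\Big(\frac1s+31s\Big)<\frac{30}{\sqrt\delta},$$
$$\limsup\frac{NT}{DN_0}\le\frac\kappa{\kappa-1}(1+31s^2)\le\Big(1+\frac\delta{26}\Big)\Big(1+\frac\delta5\Big)<1+\delta.\qquad∎$$

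### C. Node-Dependent Methods

In the *black-box model* of [2], [5], each node holds its own subspaces of $\mathbb R^p$ and $\mathbb R^d$. In a round, it adds to them the subspaces of all its neighbors. We allow each node unlimited gradient evaluations and exact local solves between rounds. This model contains all gossip methods. It also permits routing, node-dependent coefficients and full knowledge of the graph.

**Theorem 4.** Let $\kappa>1$ and $\sigma\in(0,1)$. Put $\Lambda=1$ if $1-\sigma^2\le\kappa^{-2}$, and $\Lambda=\sqrt{1+1/\lfloor\chi\rfloor}$ otherwise. For each $\lambda\in(0,r_1^\Lambda)$, there are a network satisfying Assumption 3 with nonnegative weights and a constant $C>0$ with the following property. For every $R$, some instance (8) forces
$$\|\mathbf z-\mathbf z^*\|\ge C\lambda^R\Delta$$
for every black-box method with $R$ rounds.

*Proof.* *Step 1: parameters.* We first find a pair $(r,\nu)$ admissible in Lemma 3 with $r\ge\lambda$, $\sigma'\le\sigma$ and $c'<c$. The parameters $(r_1,\nu_1)$ of Section II-B for $T=1$ give $\sigma'=\sigma$ and $c'=c$ in the formulas of that lemma.

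Suppose $\sigma\ge c$, which is the case $\Lambda=1$. The pairs with $0<c'<\sigma'<\sigma$ and $c'<c$ form an open set with $(\sigma,c)$ in its closure. They correspond homeomorphically to pairs with $0<\nu<r$. So a rational pair close to $(r_1,\nu_1)$ works.

Suppose $\sigma<c$. Write $r_1=e^{-2s}$ and $\nu_1=-r_1^m$ with real $m>1$. Then
$$\chi=\frac{\tanh ms}{\tanh s},\qquad\frac{1-c}{1+c}=\tanh(ms)\tanh s.$$
In particular, $m\ge\chi$. Replace $m$ by $\lfloor m\rfloor$ and $s$ by $s\sqrt{m/\lfloor m\rfloor}\le\Lambda s$. The two arguments of $\tanh$ keep their geometric mean and move toward each other. Since $u\mapsto\ln\tanh e^u$ is increasing and concave, the ratio does not increase and the product does not decrease. Now increase $s$ slightly so that $r=e^{-2s}$ is rational, and put $\nu=-r^{\lfloor m\rfloor}$. The product strictly increases and, by concavity, the ratio does not. This gives the required pair.

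*Step 2: the network.* Take $W_1$ and its labels $\phi\in\{0,\dots,h\}$ from Lemma 3. Let $W=W_1^{\otimes M}$, and let the graph be its support. Then $\|W-\mathbf J\|_2\le\sigma$. A node $i=(i_1,\dots,i_M)$ has $M$ labels $\phi(i_j)$, and each changes by at most one along an edge. Define
$$u_i=(r^{-\phi(i_j)})_{j\le M},\qquad w_i=(r^{\phi(i_j)})_{j\le M},\qquad\Theta_i=\sqrt{\|u_i\|^2\|w_i\|^2/M^2-1}.$$
By Lemma 3 and the law of large numbers, the average $\Theta$ of the $\Theta_i$ exceeds $\sqrt{c^{-2}-1}=\mu/c$ for large $M$. Fix such an $M$ and put
$$B_i=\frac\mu\Theta\cdot\frac{u_iw_i^\top-w_iu_i^\top}{M\Theta_i},$$
with $B_i=0$ if $\Theta_i=0$. Since $\langle u_i,w_i\rangle=M$, we have $\|B_i\|_2\le\mu/\Theta\le c$ and $w_i^\top B_iu_i=-\mu M\Theta_i/\Theta$. By symmetry under permutations of the $M$ factors,
$$\frac1n\sum_i(w_i)_j(B_iu_i)_j=-\mu\quad\text{for every }j. \tag{11}$$

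*Step 3: the instance.* Index coordinates by $(j,t)\in\{1,\dots,M\}\times\mathbb Z$, and call $t+\phi(i_j)$ the *level* of $(j,t)$ at node $i$. Let $S_i$ act as $B_i$ on the $M$ coordinates of each level. The vector $\xi_{j,t}=r^t$ equals $r^lu_i$ on level $l$. Hence $(S_i\xi)_{j,t}=r^t(w_i)_j(B_iu_i)_j$, and (11) gives $(\mu I+\frac1n\sum_iS_i)\xi=0$.

Restrict $S_i$ and $\xi$ to $0\le t\le H:=4h+2R$. In (8), take every $b_i$ equal to $b:=(\mu I+\frac1n\sum_iS_i)\xi$, computed after this restriction. The saddle point is $(\xi,\xi)$. The vector $b$ vanishes for $h\le t\le H-h$, because $S_i$ only links values of $t$ at distance at most $h$.

After $k$ rounds, all vectors at node $i$ vanish on its levels in $[2h+k,\,H-h-k]$. Indeed, $b$ has this property, $S_i$ preserves levels, and levels change by at most one along an edge. So after $R$ rounds, the coordinates with $t=2h+R$ vanish at every node, and
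$$\|\mathbf z-\mathbf z^*\|^2\ge2nMr^{2(2h+R)}.$$
Finally, each block of $F_i(\xi,\xi)$ has norm at most $2\|\xi\|$. Hence $\Delta^2\le10n\|\xi\|^2\le10nM/(1-r^2)$, and $C=r^{2h}\sqrt{(1-r^2)/5}$ works. ∎

## IV. Numerical Illustration

We evaluate the formulas above; no simulation is involved. Let $s=T/D$. By (3) and Remark 1, for large $\kappa$ and small $\epsilon$, the best gossip method with schedule $(T,\dots,T)$ uses
$$N\approx\coth(s)\,\kappa\ln\epsilon^{-1}\ \text{ phases},\qquad R\approx s\coth(s)\,\kappa D\ln\epsilon^{-1}\ \text{ rounds}.$$

| $s=T/D$ | 0.1 | 0.25 | 0.49 | 1 | 2 |
|---|---|---|---|---|---|
| Phases, $\coth s$ | 10.03 | 4.08 | 2.20 | 1.31 | 1.04 |
| Rounds, $s\coth s$ | 1.003 | 1.021 | 1.079 | 1.313 | 2.075 |

As $\sigma^2=\rho_W\to1$, the schedule of ADOGT has $s\to\ln2/\sqrt2\approx0.49$. In this limit, no redesign of its updates within Definition 1 can use fewer than about $2.20\,\kappa\ln\epsilon^{-1}$ iterations. That schedule also forces about $7.9\%$ more rounds than the minimum, which is asymptotically $\sqrt2\,\kappa\ln\epsilon^{-1}/\sqrt{1-\sqrt{\rho_W}}$.

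## V. Conclusion

For gossip methods with exact local solves, we have determined the optimal contraction factor for every length of the consensus loop and proved a lower bound for every fixed schedule. Gradient and communication counts of optimal order can be reached together. However, as $\kappa$ and $D$ grow, approaching the sharp communication constant makes the gradient constant diverge like $\delta^{-1/2}$.

Three questions remain open: the exact factor with a single gradient per phase, the trade-off for adaptive schedules, and whether $\Lambda$ can be removed from Theorem 4. Our hard networks are large, and particular graphs may admit better rates.

## Appendix: Supporting Lemmas

Assumption 2 bounds the two blocks of $F_i$ separately, so $F_i$ need not be $1$-Lipschitz. The first lemma shows that this costs nothing in the inequality we need.

**Lemma 1 (Sector bound).** Suppose Assumptions 1 and 2 hold with $L=1$. For $e=z-z'$ and $g=F_i(z)-F_i(z')$,
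$$\langle e,g\rangle\ge\mu\|e\|^2,\qquad\|g\|^2\le2\|e\|^2,\qquad\mathcal S_\kappa(e,g)\ge0.$$

*Proof.* Mollification preserves the assumptions, so we may take $f_i\in C^2$. Write $e=(x,y)$. Averaging the Hessian over the segment from $z'$ to $z$ gives $g=(Ax+By,\ Cy-B^\top x)$, where
$$A,C\succeq\mu I,\qquad A^2+BB^\top\preceq I,\qquad C^2+B^\top B\preceq I.$$
Thus $\langle e,g\rangle=x^\top Ax+y^\top Cy$, and the first two claims follow. For the third, we show
$$\|Ax\|^2+\|By\|^2+2x^\top(A-\mu I)By\le\mu^2\|x\|^2+(1-\mu^2)\|y\|^2+2\kappa\,x^\top(A-\mu I)x. \tag{12}$$
Since $BB^\top\preceq I-A^2$, we can write $By=(I-A^2)^{1/2}y'$ with $\|y'\|\le\|y\|$. Replace $\|y\|$ by $\|y'\|$ and diagonalize $A$. In a coordinate with eigenvalue $a\in[\mu,1]$, the right side minus the left side is
$$(a-\mu)\big[(2\kappa-a-\mu)x^2-2\sqrt{1-a^2}\,xy'+(a+\mu)y'^2\big].$$
The form in brackets has positive diagonal and determinant $2a(\kappa-\mu)+1-\mu^2>0$. This proves (12).

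Add (12) to its analogue for $(C,-B^\top,y,x)$. The terms $2\mu x^\top By$ cancel, and we obtain $\|g\|^2\le2\kappa\langle e,g\rangle-\|e\|^2$. ∎

The next lemma is algebraic. It holds for any value $\kappa>1$ used to compute the parameters, and it assumes no relation between $\mathbf g_k$ and $F$.

**Lemma 2 (Energy identity).** Suppose Assumption 3 holds, and let the iterates obey steps 1 and 3 of Algorithm 1 and (5). Then $\Psi_k\ge0$, and for $k\ge0$:

(a) $\Psi_k-r^2\Psi_{k-1}=\|\mathbf v_k-\mathbf v^*\|^2-\|\mathbf z_k-\mathbf z^*\|^2$;

(b) $\|\mathbf z_k-\mathbf z^*+\nu(\mathbf v_k-\mathbf v^*)\|^2\le(1-\nu^2)r^2\Psi_{k-1}$;

(c) $\Psi_{-1}=\Delta^2/((1-r^2)(\kappa^2-1))$.

*Proof.* *Disagreement part.* We have
$$Q_k=\|\tilde{\mathbf w}_{k+1}\|^2+\|\tilde{\mathbf s}_k\|^2-\|X\tilde{\mathbf s}_k\|^2\ge\|\tilde{\mathbf w}_{k+1}\|^2,$$
so $\Psi_k\ge0$. Since $\mathbf h_k=r^2\mathbf h_{k-1}+(1-r^2)\mathbf v_k$ is a convex combination,
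$$\frac{\|\tilde{\mathbf h}_k-\tilde{\mathbf v}^*\|^2-r^2\|\tilde{\mathbf h}_{k-1}-\tilde{\mathbf v}^*\|^2}{1-r^2}=\|\tilde{\mathbf v}_k-\tilde{\mathbf v}^*\|^2-r^2\|\tilde{\mathbf d}_k\|^2. \tag{13}$$
Step 3 gives $\mathbf s_k-r^2\mathbf s_{k-2}=\mathbf z_k+r\mathbf d_k$, and (5) gives $(r+\nu)\mathbf w_k=\mathbf z_k+\nu\mathbf d_k$. By symmetry of $X$,
$$Q_k-r^2Q_{k-1}=\langle\tilde{\mathbf z}_k+r\tilde{\mathbf d}_k,\ \tilde{\mathbf z}_k+r\tilde{\mathbf d}_k-2r\tilde{\mathbf w}_k\rangle=\frac{r-\nu}{r+\nu}\big(r^2\|\tilde{\mathbf d}_k\|^2-\|\tilde{\mathbf z}_k\|^2\big). \tag{14}$$

*Average part.* Let a bar denote multiplication by $\mathbf J$. By (4), (5) and step 3,
$$\bar{\mathbf s}_k=(1+r\nu)\bar{\mathbf s}_{k-1}-r\nu\bar{\mathbf s}_{k-2}+(r-\nu)\bar{\mathbf d}_k. \tag{15}$$
Hence $(1-r^2)(\bar{\mathbf s}_k-r\nu\bar{\mathbf s}_{k-1})=(r-\nu)\bar{\mathbf h}_k$, because both sides start at zero and have equal increments.

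Substitute $\mathbf v_k=\mathbf h_k+r^2\mathbf d_k$ and $\mathbf z_k=\mathbf s_k-r^2\mathbf s_{k-2}-r\mathbf d_k$ into $\mathbf m_k$, and eliminate $\bar{\mathbf d}_k$ by (15). This gives
$$\mathbf m_k=\bar{\mathbf h}_k+(r+\nu)\bar{\mathbf s}_k-r(1+r\nu)\bar{\mathbf s}_{k-1},$$
which also holds for $k=-1$. By (5),
$$\bar{\mathbf z}_{k+1}+\nu\bar{\mathbf v}_{k+1}-r\mathbf m_k=(1-r^2)(\bar{\mathbf s}_k-r\nu\bar{\mathbf s}_{k-1})-(r-\nu)\bar{\mathbf h}_k=0. \tag{16}$$
Similarly, $\mathbf z^*+\nu\bar{\mathbf v}^*=r\mathbf m^*$, since $\bar{\mathbf v}^*=\mathbf z^*/c$ and $c+\nu=r(1+c\nu)$. Therefore
$$\|\mathbf m_k-\mathbf m^*\|^2-r^2\|\mathbf m_{k-1}-\mathbf m^*\|^2=(1-\nu^2)\big(\|\bar{\mathbf v}_k-\bar{\mathbf v}^*\|^2-\|\bar{\mathbf z}_k-\mathbf z^*\|^2\big).$$
Together with (13) and (14), this proves (a).

For (b), the average part of the vector is $r(\mathbf m_{k-1}-\mathbf m^*)$, by (16). Its disagreement part is $(r+\nu)\tilde{\mathbf w}_k+\nu(\tilde{\mathbf h}_{k-1}-\tilde{\mathbf v}^*)$. By Cauchy–Schwarz, the squared norm of the latter is at most the sum of the first two terms of $\Psi_{k-1}$, multiplied by
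$$(r^2-\nu^2)+\nu^2(1-r^2)=r^2(1-\nu^2).$$

For (c), use $\tilde{\mathbf v}^*=-\mu\mathbf g^*/c$, $\mathbf m^*=(1+c\nu)\mathbf z^*/c$, and $1-r^2=\mu^2(1-\nu^2)/(1+c\nu)^2$. ∎

The last lemma builds a network on which a $1$-Lipschitz label has large exponential moments.

**Lemma 3 (Labeled network).** Let $r\in(0,1)$ and $\nu$ be rational. Assume that $0<\nu<r$, or that $\nu=-r^m$ for an integer $m\ge1$. Put
$$\sigma'=\frac{r+\nu}{1+r\nu},\qquad c'=\frac{r-\nu}{1-r\nu}.$$
For every $c>c'$, there is a nonnegative symmetric stochastic matrix $W_1$ with $\|W_1-\mathbf J\|_2\le\sigma'$ and the following property. Its nodes carry nonnegative integer labels $\phi$ that change by at most one along its nonzero entries, and $\mathbb E r^{2\phi}\,\mathbb E r^{-2\phi}>c^{-2}$ for a uniformly random node.

*Proof.* Write $r=e^{-\theta}$, $t=\frac{1-r}{1+r}=\tanh\frac\theta2$ and $\eta=\frac{1-\nu}{1+\nu}$. Then
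$$\eta t=\frac{1-\sigma'}{1+\sigma'},\qquad\frac t\eta=\frac{1-c'}{1+c'}.$$
Let $\mathsf C_x=\cosh\theta x$, $\mathsf S_x=\sinh\theta x$ and $y=\tanh\theta x$. If $\nu>0$, take the state space $\mathbb Z$; here $\eta<1$. Otherwise take $\{-m/2,-m/2+1,\dots,m/2\}$; here $\eta=\coth(m\theta/2)$. Move from $x$ to $x\pm1$ with probability
$$P_x^\pm=\frac{1+\sigma'}{4\mathsf C_{1/2}}\cdot\frac{\mathsf C_x\mp\eta\mathsf S_x}{\mathsf C_{x\pm1/2}}=\frac{(1+\sigma')(1-t^2)}4\cdot\frac{1\mp\eta y}{1\pm ty},$$
and stay at $x$ otherwise. These numbers are rational. They are positive, except that moves out of the state space have probability zero. Also,
$$P_x^++P_x^-=\frac{(1+\sigma')(1-t^2)(1+\eta ty^2)}{2(1-t^2y^2)}\le1.$$

*Moments.* The reversible measure $\pi$ is even and satisfies
$$\pi_x(\mathsf C_x-\eta\mathsf S_x)=\pi_{x+1}(\mathsf C_{x+1}+\eta\mathsf S_{x+1}).$$
On $\mathbb Z$, we have $\pi_{x+1}/\pi_x\to r\nu<r^2$ as $x\to\infty$, so $\sum_x\pi_x\mathsf C_x^2<\infty$. Normalize $\pi$, multiply the identity by $\mathsf S_{x+1/2}$, and sum over $x$. This gives $t\,\mathbb E\mathsf C_x^2=\eta\,\mathbb E\mathsf S_x^2$. Since $\mathsf C_x^2-\mathsf S_x^2=1$,
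$$\mathbb Er^{\pm2x}=\mathbb E(\mathsf C_x^2+\mathsf S_x^2)=1/c'.$$
In the infinite case, restrict the chain to a finite interval, turning exits into stays. This conditions $\pi$ on the interval. For a long interval, the product of the two moments still exceeds $c^{-2}$.

*Spectrum.* For an edge with midpoint $e=x+\frac12$, the addition formulas give
$$P_x^++P_{x+1}^-=1,\qquad P_{x+1}^+\mathsf C_{e+1}+P_x^-\mathsf C_{e-1}=\sigma'\mathsf C_e.$$
Take a nonconstant eigenfunction with eigenvalue $\lambda$. Let $\delta_e$ be its increments, with $\delta_e=0$ outside the interval. The first identity yields $\lambda\delta_e=P_{x+1}^+\delta_{e+1}+P_x^-\delta_{e-1}$. At an edge maximizing $|\delta_e|/\mathsf C_e$, the second gives $|\lambda|\le\sigma'$.

*Nodes.* Since the finite law $\pi$ is rational, we can replace each state $x$ by $n_x\propto\pi_x$ nodes. Between copies of $x$ and $x'$, put the weight $P(x,x')/n_{x'}$, where $P$ is the transition matrix. The resulting $W_1$ is symmetric and stochastic, and its eigenvalues are those of $P$ together with zeros. Label each copy of $x$ by $x$ minus the smallest state. ∎
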